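# Floquet Decomposition without a Period: Lyapunov Exponents of Analytic Quasi-Periodic Linear Systems from One Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Floquet decomposition obtains the multipliers of a time-periodic linear system from snapshots one period apart. A system modulated at incommensurate frequencies has no period and in general no Floquet form, and its growth rates are Lyapunov exponents. We show that one partially measured trajectory still determines them. We assume real-analytic coefficients, Diophantine frequencies, and a state that is observable over a finite window. The data must be exact, or have relative errors that decay as a stretched exponential of the record length $N$. For almost every initial phase and state, a regression restricted to the directions that the data certify returns estimates that converge to the set of all Lyapunov exponents, with none missing and none spurious. The system need not be reducible, exponents may be repeated, and the frequencies need not be known. With exact data, $n$ simple exponents, and a known badly approximable vector of $b$ frequencies, the one-step map is identified with error $\exp(-aN^{1/b^n})$, and this power of $N$ is optimal. If only finitely many derivatives are bounded, then for almost every frequency vector the worst-case record length needed for the $j$-th exponent is at least a tower of $j-1$ exponentials in the accuracy.

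## 1. Introduction

An experimental record is usually one trajectory seen through a few sensors, and the question put to it is how fast each kind of perturbation grows or decays. For constant linear dynamics, dynamic mode decomposition (DMD) gives the answer [19]. For periodic dynamics, Quinlan [15] showed that the answer is again exact. His Floquet decomposition and its ensemble form (EFD) apply DMD to snapshots one period apart. EFD returns the excited Floquet multipliers whenever one period of measurements determines the state.

That paper ends with the open case of incommensurate modulation. It proposes delay-embedded DMD for systems that can be reduced to constant coefficients, and a regression conditioned on phase for experiments in which the phases are measured. It also notes that Lyapunov exponents must take the place of multipliers.

Three obstacles stand between these proposals and a general method. First, Floquet's theorem fails: an analytic quasi-periodic system need not be reducible, and its directions of growth need not be continuous in the phase [11]. Second, a single trajectory turns exponentially fast toward the fastest-growing directions and never revisits a phase, so the slower directions appear only in one initial transient. Third, a model fitted in delay coordinates can have exponents that belong to the fit and not to the system [17].

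Our argument rests on one fact. If an analytic quasi-periodic linear relation holds along a trajectory, it also holds for each component of the initial state that has its own growth rate. We prove this with explicit bounds, for relations of arbitrary frequencies. Throughout, the coefficients are analytic unless stated otherwise, the true frequencies are Diophantine, and the state is observable over a window. The contributions are the following.

1. *Recovery of the spectrum* (section 3). For almost every initial phase and state, one record of sufficient precision yields all Lyapunov exponents in the limit, and no others. No reducibility or spectral gap is assumed, and the frequencies may be unknown.
2. *The optimal rate of identification* (section 4). For exact data, known badly approximable frequencies, simple exponents, and almost every initial condition, the one-step map is determined to within $\exp(-aN^{1/b^n})$. The power of $N$ cannot be raised.
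3. *The role of analyticity* (section 4). With only finitely many derivatives bounded, each further exponent adds one exponential to a lower bound on the record length, for almost every frequency vector.

The results are asymptotic, and we report no numerical experiments. Appendix A contains the formal statements and the proofs.

## 2. Quasi-periodic systems and their sampled data

### 2.1. Lyapunov theory in brief

Sampling a linear system that is modulated at $b$ frequencies gives

$$
x_{k+1}=A(\theta_k)x_k\in\mathbb C^n,\qquad y_k=H(\theta_k)x_k\in\mathbb C^m,\qquad \theta_k=\theta_0+k\alpha\in\mathbb T^b=\mathbb R^b/\mathbb Z^b. \tag{2.1}
$$

Only the snapshots $y_k$ are recorded, and $m=1$ is allowed. The propagator is $A_t(\theta)=A(\theta+(t-1)\alpha)\cdots A(\theta)$, with $A_0=I$ and $A_{-t}(\theta)=A_t(\theta-t\alpha)^{-1}$. The *Lyapunov exponents* $\lambda_1\ge\dots\ge\lambda_n$ are the almost-everywhere limits of $t^{-1}\log \mathrm{sv}_j(A_t(\theta))$, where $\mathrm{sv}_j$ is the $j$-th singular value.

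By the theorem of Oseledets [14], for almost every $\theta_0$ there is a diagonalizable matrix $D$ with eigenvalues $\lambda_1,\dots,\lambda_n$ such that

$$
\delta(t)=\frac1{|t|}\max_\pm\log\bigl|\bigl(A_t(\theta_0)e^{-tD}\bigr)^{\pm1}\bigr|\longrightarrow0\qquad(t\to\pm\infty). \tag{2.2}
$$

The eigenspaces of $D$ are the Oseledets spaces at $\theta_0$. The number $\delta(t)$ bounds the error of an observer who knows the whole propagator $A_t(\theta_0)$ and reads the exponents from its singular values. We say that $x_0$ *excites* $\lambda$ if it has a non-zero component in the corresponding eigenspace. Every $x_0$ outside finitely many proper subspaces excites all the exponents.

The system is *reducible* if a continuous change of variables on the torus makes $A$ constant. The standard counterexample is the discrete Mathieu equation

$$
y_{k+1}+y_{k-1}+2\varepsilon\cos(2\pi\theta_k)\,y_k=E\,y_k,\qquad \varepsilon>1,
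$$

with $E$ in the spectrum of the operator on the left. It has a positive exponent but no continuous splitting into growing and decaying directions [11]. Our results cover it, with the scalar $y_k$ as the only measurement.

### 2.2. Sampled data and hypotheses

As in [15], we stack $d$ consecutive snapshots into $Y_k=(y_k;\dots;y_{k+d-1})\in\mathbb C^M$, where $M=md$. Then $Y_k=O(\theta_k)x_k$, where $O(\theta)$ has the blocks $H(\theta+l\alpha)A_l(\theta)$, $0\le l<d$. The record is $Y_0,\dots,Y_N$. We assume the following.

* **(H1)** $A$ and $H$ are real-analytic on $\mathbb T^b$, and $A$ is invertible.
* **(H2)** For some $a_0>0$ and $b\le\tau\le b+1$, we have $\operatorname{dist}(j\cdot\alpha,\mathbb Z)\ge a_0|j|^{-\tau}$ for all $j\in\mathbb Z^b\setminus\{0\}$.
* **(H3)** $O(\theta)$ is one-to-one for every $\theta$.

Almost every $\alpha$ satisfies (H2) with $\tau$ arbitrarily close to $b$. Those that satisfy it with $\tau=b$ are called *badly approximable*. Condition (H3) is the counterpart of observability over one period, and it implies $n\le M$.

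We fix $h>0$ so small that $A$, $O$, and the pseudo-inverse $O^\dagger$ extend holomorphically beyond the strip $|\operatorname{Im}\theta_i|\le h$.

## 3. The decomposition and its blind form

### 3.1. Regression conditioned on phase

Let $\mathcal A_q$ be the Hilbert space of scalar, row, or matrix functions on $\mathbb T^q$ with norm

$$
\|f\|^2=\sum_{j\in\mathbb Z^q}|\hat f_j|^2\prod_{i=1}^q\cosh(4\pi hj_i),
$$

where the Frobenius norm is used for matrix coefficients. Put $u_k=Y_k/|Y_k|$. For a trial frequency vector $\omega\in\mathbb T^q$, we fit the map over $t$ steps by minimizing

$$
\|B\|^2+\eta^{-2}\sum_{k<L}\Bigl|B(k\omega)u_k-\frac{Y_{k+t}}{|Y_k|}\Bigr|^2 \tag{3.1}
$$

over $M\times M$ matrix functions $B\in\mathcal A_q$.

### 3.2. Certified directions

The fitted matrix $B(0)$ is meaningful only in directions that the data constrain. To find them, regard a row function $c\in\mathcal A_q$ as a linear relation that the record may satisfy, and define

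$$
\mathcal E_L(c,\omega)^2=\|c\|^2+\eta^{-2}\sum_{k<L}|c(k\omega)u_k|^2,\qquad
\sigma_{\omega,L}(v)=\sup_{\mathcal E_L(c,\omega)\le1}|c(0)v|. \tag{3.2}
$$

The seminorm $\sigma_{\omega,L}(v)$ is small when $v$ obeys every relation that the record obeys. We then call $v$ *certified*.

Both objects have the closed forms of kernel regression. Let $\kappa(\theta)=\sum_je^{2\pi \mathrm i j\cdot\theta}/\prod_i\cosh(4\pi hj_i)$. Let $\mathsf G$ have entries $\kappa((k-l)\omega)u_k^*u_l$, let $\mathsf R$ have rows $\kappa(k\omega)u_k^*$, and let $\mathsf Z$ have columns $Y_{k+t}/|Y_k|$. Then

$$
B(0)=\mathsf Z(\mathsf G+\eta^2I)^{-1}\mathsf R,\qquad
\sigma_{\omega,L}(v)^2=v^*\bigl(\kappa(0)I-\mathsf R^*(\mathsf G+\eta^2I)^{-1}\mathsf R\bigr)v .
$$

### 3.3. The algorithm

The algorithm uses levels $i=1,\dots,M+1$, with more data and a looser tolerance at each level:

$$
\gamma=\bigl(16(M+2)b\bigr)^{-M-1},\qquad s_i=N^{(\gamma/2)^i},\qquad N_i=i\Bigl\lfloor\frac N{M+1}\Bigr\rfloor,\qquad\eta=e^{-s_1}.
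$$

If the frequencies are known, the set of trial frequencies is $\mathcal F_i=\{\alpha\}$. In the *blind form* it is the whole torus $\mathcal F_i=\mathbb T^{(M+2-i)b}$.

1. Put $\sigma_i=\sup_{\omega\in\mathcal F_i}\sigma_{\omega,N_i}$. Let $r_i$ be the largest dimension of a subspace on which $\sigma_i(v)\le e^{-s_i}|v|$.
2. Take the first $i$ with $r_i=r_{i+1}$, and let $\widehat W$ be such a subspace, of dimension $r_i$, at level $i$.
3. Set $t=\lfloor s_{i+1}\rfloor$. Minimize (3.1), with $L=N_i$, over $B$ and over $\omega\in\mathcal F_{M+1}$. Call the minimizer $(\widehat B,\hat\omega)$.
4. Return $\hat\lambda_j=t^{-1}\log\mathrm{sv}_j\bigl(\widehat B(0)|_{\widehat W}\bigr)$, $j=1,\dots,r_i$.

Step 2 always succeeds. Indeed $\sigma_{i+1}\le\sigma_i$ and $\sigma_1(u_0)\le\eta$, so $1\le r_1\le\dots\le r_{M+1}\le M$.

### 3.4. What it returns, and why

The main result is Theorem A.5.

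> *Assume (H1)–(H3), and let the stacked snapshots have relative errors at most $\eta/N$. For almost every $\theta_0$, every $x_0\ne0$, and all large $N$, each estimate lies within $\delta(t)+C/t$ of a Lyapunov exponent, and each excited exponent lies within that distance of an estimate. The horizon $t$ grows at least as a fixed power of $N$. This holds with known frequencies and in the blind form.*

The reason is visible in the record $x_k=(1,e^{-k})$. Suppose that $c_1(k\omega)+c_2(k\omega)e^{-k}=0$. The late samples force $c_1$ to be tiny at late times. A quasi-periodic analytic sequence cannot be tiny for a long time without having been tiny at the start. So $c_1(0)$ is tiny, and then so is $c_2(0)$: the relation holds for the two components separately.

In a non-reducible system the components may depend only measurably on the phase, and this argument cannot be applied to them. Theorem A.4 applies it to an exterior product of the relations instead. It follows that the certified subspace is nearly invariant under $D$. Such a subspace carries only true exponents, and since it contains the initial state it carries all the excited ones.

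Multiplicities are not recovered, and they cannot be. A fully measured trajectory of $A=I$ is also the output of a one-dimensional system.

## 4. Accuracy and record length

When the exponents are simple, the record determines the system itself (Theorem A.7).

> *Assume (H1)–(H3), exact data, known frequencies, and $\lambda_1>\dots>\lambda_n$. For almost every $(\theta_0,x_0)$, every one-step model of bounded norm that reproduces the record agrees with the true map, on the range of $O(\theta)$ and at every phase, to within $C\exp(-aN^{1/\tau^n})$.*

The power $1/\tau^n$ comes from a cascade. The $N$ samples fix the action on the fastest direction to about $N^{1/\tau}$ digits. Removing that direction exposes the next for about $N^{1/\tau}$ steps, which fix it to about $N^{1/\tau^2}$ digits, and so on.

No method avoids this cascade (Theorem A.8). Write $\log^{(j)}$ for the $j$-fold iterated logarithm, with $\log^{(0)}N=N$.

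> *Let $\alpha$ be badly approximable, let $A$ be constant and diagonal with distinct positive entries, and measure the full state from $x_0=(1,\dots,1)$. For large $N$, every neighborhood of $A$ in $\mathcal A_b$ contains a system with the same record whose $j$-th exponent differs by at least $\exp(-CN^{1/b^j})$. Every $C^s$ neighborhood contains one for which the difference is at least $(\log^{(j-1)}N)^{-C}$.*

For this system the analytic models near $A$ that fit the record therefore form a set of diameter $\exp(-\Theta(N^{1/b^n}))$ in the uniform norm. For almost every $\alpha$ the same holds up to $o(1)$ in the power of $N$, and the $C^s$ bound is unchanged.

## 5. Relation to EFD, the Koopman lattice, and other methods

*EFD.* For a $p$-periodic system observable over one period, take $\omega=1/p$, $d=t=p$, and $\eta\to0$. Then $B(0)$ maps $Y_{kp}$ to $Y_{(k+1)p}$, so it equals the EFD operator of [15] on the span of those columns. The certified subspace replaces that span when no phase recurs.

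*The Koopman lattice.* Mezić and Surana [12] describe reducible quasi-periodic systems by a lattice of Koopman eigenvalues. The convergence theory of Hankel-DMD in [1] concerns ergodic, statistically stationary data. We use no lattice, and we make no claim about the eigenvalues of Hankel-DMD.

*Exponents from time series.* The methods of Eckmann and Ruelle [6] and Sano and Sawada [16] fit local linear maps from near returns of the state. Spurious exponents and the stability of reconstructed models are studied in [17, 2]. Here the state need not return, and subdominant exponents may be visible only in a transient. QR methods [5] require the operator.

*Identification from one trajectory.* The fundamental lemma of Willems et al. [22] assumes a persistently exciting input, which (2.1) lacks. Kernel regression on a known scheduling variable is established in parameter-varying identification [20]. Boullé et al. [3] prove a zero–one law for analytic problems: if some input identifies the coefficients, then almost every input does. Our results establish recovery for a class of systems, with finite-record bounds.

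*Tools.* The seminorm (3.2) is the error functional of optimal recovery [10]. We use the large deviation theorem of Duarte and Klein [4]. Lemma A.2 is a form of the avalanche principle of Goldstein and Schlag [9, 18], and Lemma A.3 is an estimate in the manner of Turán's method [21]. To our knowledge, Theorem A.4 and the recovery and lower-bound theorems are new.

## 6. Recommendations for use

1. *Keep the initial transient.* It may hold all the information about the subdominant exponents.
2. *Restrict the fit to certified directions.* Elsewhere the singular values of $\widehat B(0)$ reflect the regularization.
3. *Sample at one of the periods when it is known.* This lowers $b$ by one. With two drivers whose frequency ratio is badly approximable, the guarantee of section 4 for the stroboscopic map becomes $e^{-aN}$.
4. *Do not expect convergence at a fixed error level.* In $y_k=1+e^{-gk}$, a small change of $g$ stays within a fixed tolerance for all $k$.
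5. *Treat the thresholds as theoretical.* The value of $\gamma$ is conservative. With known frequencies the method is linear algebra, but the blind form requires a global search for which we claim no efficient algorithm.

## 7. Conclusions

Under (H1)–(H3), and for almost every initial condition, the recovery of growth rates from one precise record needs neither a period nor a Floquet form nor the values of the frequencies. The loss of periodicity is paid for in record length, and that cost grows with the index of the exponent and with the roughness of the coefficients. Convergence to the exponents is expressed through the finite-time error $\delta(t)$, for which we have proved no rate. Liouville frequencies, process noise, the Sacker–Sell spectrum, and an efficient blind search are not treated here.

## Appendix A. Formal statements and proofs

We assume (H1)–(H3). The letters $C$ and $a$ denote large and small positive constants. They may depend on the system, its initial condition, $h$, and the dimensions, but never on $N$, on a trial frequency, or on a relation $c$. The same uniformity applies to $o(\cdot)$ and to the word "large". We write $|\cdot|$ for Euclidean and operator norms, $\|\cdot\|_\infty$ for the supremum on the real torus, and $\Lambda_i=\lambda_1+\dots+\lambda_i$.

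The squared norm of $\mathcal A_q$ is the mean of $|f|^2$ over the tori $\operatorname{Im}\theta\in\{\pm h\}^q$. We use four standard consequences.

* Translating the argument or adding dummy variables preserves the norm.
* Multiplication by a holomorphic function bounded by $R$ on the strip has norm at most $R$.
* On the half strip $|\operatorname{Im}\theta_i|\le h/2$ we have $|f|\le C\|f\|$.
* A holomorphic function bounded by $R$ on the half strip differs from its Fourier truncation of degree $J$ by at most $CRe^{-aJ}$ on the real torus.

### A.1. Typical phases

Call $\theta_0$ *typical* if (2.2) holds and, for every $p$,

$$
\max_{0\le k\le\ell^p}\ \max_j\ \bigl|\log\mathrm{sv}_j(A_\ell(\theta_k))-\ell\lambda_j\bigr|=o(\ell)\qquad(\ell\to\infty). \tag{A.1}
$$

Both properties pass to exterior powers of $A$ and to their inverse transposes.

**Lemma A.1.** *Almost every phase is typical.*

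*Proof.* Property (2.2) is the two-sided Oseledets theorem. Put $S_i=\log|\wedge^iA_\ell|$. Furman's theorem on continuous cocycles over uniquely ergodic maps [8] gives $S_i\le\ell\Lambda_i+o(\ell)$ uniformly on the torus.

We use the following case of [4, Theorem 1.1]. Let $G$ be an analytic real matrix function with a simple top exponent, and let (H2) hold. Then, for large $\ell$, the function $\ell^{-1}\log|G_\ell|$ is within $\ell^{-a}$ of its mean outside a set of measure $\exp(-\ell^a)$.

When $\lambda_i>\lambda_{i+1}$, apply this to the $2i$-th exterior power of $A$, regarded as a real $2n\times2n$ matrix. When $i=n$, apply it to $|\det A|^2\operatorname{diag}(1,\tfrac12)$. In both cases $\log|G_\ell|=2S_i$. By the Borel–Cantelli lemma, almost every $\theta_0$ satisfies $S_i(\theta_k)=\ell\Lambda_i+o(\ell)$ for these $i$, uniformly in $0\le k\le\ell^p$.

Between two such indices, and between $0$ and the first, $\Lambda_i$ is affine in $i$ while $S_i$ is concave. The lower bound therefore holds for every $i$. Taking differences gives (A.1). ∎

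From now on $\theta_0$ is typical. The next lemma says that a solution that has reached a growth rate keeps it.

**Lemma A.2 (persistence of growth).** *Let $G$ be an exterior power of $A$ or its inverse transpose. Let $\mu$ be an exponent of $G$, and let $g>0$ be such that no exponent lies in $(\mu-g,\mu)$. Fix $p$. For large $\ell$, all $0\le k\le\ell^p$, and every solution $z_k=G_k(\theta_0)z_0$,*

$$
|z_{k+\ell}|\ge e^{(\mu-g/4)\ell}|z_k|\quad\Longrightarrow\quad|z_{k+2\ell}|\ge e^{(\mu-g/4)\ell}|z_{k+\ell}| .
$$

*Proof.* If $\mu$ is the smallest exponent, use (A.1). Otherwise let $i$ be the number of exponents that are at least $\mu$, and put $P=G_\ell(\theta_k)$ and $Q=G_\ell(\theta_{k+\ell})$. Let $U$ be spanned by the first $i$ left singular vectors of $P$, and $V$ by the first $i$ right singular vectors of $Q$. Let $u,v$ be their unit $i$-vectors.

By (A.1), $\wedge^iP$ and $\wedge^iQ$ have rank one up to a relative error $e^{-g\ell+o(\ell)}$. Using (A.1) at the scale $2\ell$ as well,

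$$
|v^*u|\ge\frac{|\wedge^i(QP)|}{|\wedge^iQ|\,|\wedge^iP|}-e^{-g\ell+o(\ell)}\ge e^{-o(\ell)} .
$$

The left side is the product of the cosines of the principal angles between $U$ and $V$. So the orthogonal projection $\pi_V$ satisfies $|\pi_Vz|\ge e^{-o(\ell)}|z|$ on $U$.

The component of $z_{k+\ell}=Pz_k$ orthogonal to $U$ has norm at most $e^{(\mu-g)\ell+o(\ell)}|z_k|\le e^{-3g\ell/4+o(\ell)}|z_{k+\ell}|$. Hence $|\pi_Vz_{k+\ell}|\ge e^{-o(\ell)}|z_{k+\ell}|$, and $|Qz_{k+\ell}|\ge e^{\mu\ell-o(\ell)}|z_{k+\ell}|$. ∎

### A.2. Separation of the growth rates

A sum of undamped exponentials is controlled by its later values, however close its frequencies are.

**Lemma A.3 (extrapolation).** *Let $f(j)=\sum_{l=1}^Qv_l\zeta_l^{\,j}$, with vectors $v_l$ and $|\zeta_l|=1$. Then*

$$
|f(0)|\le3\sum_{j\ge1}\Bigl(1+\frac1{2Q}\Bigr)^{-j}|f(j)| .
$$

*Proof.* The function

$$
R(z)=\prod_{l=1}^Q\frac{(1+1/Q)(z-\zeta_l)}{z-(1+1/Q)\zeta_l}=\sum_{j\ge0}r_jz^j
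$$

has $r_0=1$ and vanishes at every $\zeta_l$, so $\sum_jr_jf(j)=0$. For $|z|\le1+1/(2Q)$ we have $|z-\zeta_l|\le|z-(1+1/Q)\zeta_l|$, so $|R(z)|\le3$. Cauchy's estimate for $r_j$ completes the proof. ∎

The central result says that a relation satisfied by the trajectory of $x$ is nearly satisfied by $Dx$.

**Theorem A.4 (separation).** *Let $q\ge1$ and $\Gamma=16(q+b)$. The following holds for all large $s$. Let $\omega\in\mathbb T^q$ be arbitrary, let $c\in\mathcal A_q$ be a row of length $n$ with $\|c\|\le1$, and put $c_k=c(k\omega)$. If $|x|\le1$ and*

$$
|c_kA_k(\theta_0)x|\le e^{-s}\qquad(0\le k\le s),
$$

*then $|c_0Dx|\le\exp\bigl(-s^{\Gamma^{-n-1}}\bigr)$.*

*Idea of the proof.* The rows $c_kA_k(\theta_0)$ lie close to a subspace $V$ spanned by a few early ones. Transported along the orbit, $V$ is represented by a short exponential sum. At late times it grows at its fastest rate, and Lemma A.3 carries this information back to the steps just before time zero. Thus $V$ has the same growth rate in the past and in the future, which makes it nearly invariant under $D$.

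*Proof.* **Step 1: the subspace.** Put $z_k=c_kA_k(\theta_0)$ and $T_r=s^{\Gamma^{r-n-1}}$ for $0\le r\le n+1$. Let $r\le n$ be the largest integer for which there are indices $l_1,\dots,l_r\in[0,T_r]$ with

$$
|z_{l_1}\wedge\dots\wedge z_{l_r}|\ge e^{-T_r}.
$$

If there is no such $r\ge1$, then $|c_0|<e^{-T_1}$ and we are done. Otherwise write $T=T_r$ and $T'=T^\Gamma\le s$. Let $V$ be the span of these rows and $\xi$ their normalized exterior product.

The maximality of $r$ gives

$$
\operatorname{dist}(z_k,V)\le e^{T-T'}\qquad(0\le k\le T'). \tag{A.2}
$$

By Cramer's rule, a unit row of $V$ is a combination of the $z_{l_i}$ with coefficients at most $e^{CT}$. Hence

$$
|zx|\le e^{CT-s}|z|\qquad(z\in V). \tag{A.3}
$$

**Step 2: forward growth.** Set

$$
\ell=\lceil T^2\rceil,\qquad Q=\ell^{3(q+b)},\qquad K=\ell Q^2 .
$$

Then $T=o(\ell)$ and $K=o(T')$.

Let $\Delta$ be the action of $D$ on exterior products of rows, given by $(v_1\wedge\dots\wedge v_r)\Delta=\sum_iv_1\wedge\dots\wedge v_iD\wedge\dots\wedge v_r$. Decompose $\xi=\sum_\mu\xi^{(\mu)}$ with $\xi^{(\mu)}\Delta=-\mu\xi^{(\mu)}$. The transposes of the rows $\xi_k=\xi\,(\wedge^rA_k(\theta_0))^{-1}$ form a solution of $G=(\wedge^rA)^{-\top}$, whose exponents are the numbers $\mu$. By (2.2),

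$$
|\xi_{\pm\ell}|=e^{o(\ell)}\max_\mu e^{\pm\mu\ell}|\xi^{(\mu)}| . \tag{A.4}
$$

Let $g>0$ be a lower bound for the gaps between distinct exponents of each exterior power of $A$. Let $\mu_*$ be the largest $\mu$ with $|\xi^{(\mu)}|\ge e^{-g\ell/8}$. By (A.4), $|\xi_\ell|\ge e^{(\mu_*-g/4)\ell}|\xi_0|$. Lemma A.2 then gives

$$
|\xi_{k-\ell}|\le e^{-(\mu_*-g/4)\ell}|\xi_k|\qquad(k=\ell,2\ell,\dots,K). \tag{A.5}
$$

**Step 3: extrapolation to the past.** Define

$$
w_k=\bigwedge_{i=1}^rc_{k+l_i}A_{l_i}(\theta_k),\qquad f_k=w_k\,\bigl(\wedge^rA_\ell(\theta_{k-\ell})\bigr).
$$

We have $w_k(\wedge^rA_k(\theta_0))=\bigwedge_iz_{k+l_i}$. For $0\le k\le K$, (A.2) places this product within $e^{CK-T'}$ of a multiple $\rho_k\xi$. Therefore

$$
w_k=\rho_k\xi_k+O(e^{-T'/2}),\qquad f_k=\rho_k\xi_{k-\ell}+O(e^{-T'/2}).
$$

Since $|w_k|\le e^{CT}=e^{o(\ell)}$, (A.5) yields

$$
|f_{j\ell}|\le e^{-(\mu_*-g/4)\ell+o(\ell)}\qquad(1\le j\le Q^2). \tag{A.6}
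$$

Now $f_k$ is the value at $(k\omega,\theta_k)$ of a function on $\mathbb T^{q+b}$ that is bounded by $e^{C\ell}$ on the half strip. Its Fourier truncation of degree $\ell^2$ has at most $Q$ terms and error at most $e^{C\ell-a\ell^2}$. Apply Lemma A.3 to the truncation, sampled at $k=j\ell$. The terms with $j>Q^2$ contribute at most $CQe^{C\ell-Q/3}$. This and the truncation error are smaller than every exponential in $\ell$, and the weights in the lemma sum to $e^{o(\ell)}$. So (A.6) also holds for $j=0$.

**Step 4: invariance.** We have $f_0=|w_0|\xi_{-\ell}$ and $|w_0|\ge e^{-T}$. By (A.4), every $\mu<\mu_*$ therefore satisfies $|\xi^{(\mu)}|\le e^{-3g\ell/4+o(\ell)}$. Together with the choice of $\mu_*$, this gives

$$
|\xi\Delta+\mu_*\xi|\le Ce^{-g\ell/8}.
$$

For an orthonormal basis $v_i$ of $V$, the component of $\xi\Delta$ orthogonal to $\xi$ has squared norm $\sum_i\operatorname{dist}(v_iD,V)^2$. Hence $\operatorname{dist}(zD,V)\le Ce^{-g\ell/8}|z|$ for $z\in V$. Since $c_0=z_0$, (A.2) and (A.3) give

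$$
|c_0Dx|\le C\bigl(e^{T-T'}+e^{-g\ell/8}+e^{CT-s}\bigr)\le e^{-T}\le e^{-T_0}.\qquad∎
$$

### A.3. Recovery of the exponents

The algorithm finds every excited exponent and nothing outside the spectrum.

**Theorem A.5 (recovery).** *Assume (H1)–(H3), let $\theta_0$ be typical, and let $x_0\ne0$. Apply either form of the algorithm of section 3.3 to data $\widetilde Y_k$ with $|\widetilde Y_k-Y_k|\le\eta|Y_k|/N$. For all large $N$:*

*(a) every $\hat\lambda_j$ is within $\delta(t)+C/t$ of a Lyapunov exponent;*

*(b) every exponent excited by $x_0$ is within $\delta(t)+C/t$ of some $\hat\lambda_j$.*

*Here $t\ge N^{(\gamma/2)^{M+1}}-1$. In particular, for almost every $(\theta_0,x_0)$ the set of estimates converges to $\{\lambda_1,\dots,\lambda_n\}$ in the Hausdorff metric.*

*Idea of the proof.* By Theorem A.4, $D$ maps vectors certified at one level to vectors certified at the next. When the two levels have the same rank, the certified subspace is therefore nearly invariant.

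*Proof.* The data errors change each $u_k$ by at most $2\eta/N$. They therefore change $\mathcal E_L$ by a factor $1+O(N^{-1/2})$, and bounds on $\mathcal E_L$ may be checked with exact data. They change the targets in (3.1) by at most $e^{Ct}\eta/N$.

Let $i\le M$ be the selected level and $O_0=O(\theta_0)$. The functions

$$
B_l(\theta)=O(\theta+l\alpha)A_l(\theta)O^\dagger(\theta)
$$

are bounded by $e^{C(l+1)}$ on the strip and satisfy $Y_{k+l}=B_l(\theta_k)Y_k$.

**Step 1: certified vectors are states.** The rows of $I-OO^\dagger$, evaluated at $\theta_k$, annihilate $Y_k$ and have bounded norm. Thus $|v-O_0O_0^\dagger v|\le C\sigma_i(v)$. It follows that $O_0^\dagger$ maps $\widehat W$ isomorphically onto a subspace $W\subset\mathbb C^n$, changing lengths by bounded factors.

**Step 2: separation.** Let $v\in\widehat W$ be a unit vector and $x=O_0^\dagger v$. Let $\omega\in\mathcal F_{i+1}$ and $\mathcal E_{N_{i+1}}(c,\omega)\le1$, and write $c_k=c(k\omega)$.

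For $0\le l\le s_i$, the sequence $k\mapsto c_{k+l}B_l(\theta_k)$ is admissible at level $i$. Its frequency vector is $(\omega,\alpha)$ in the blind form and $\alpha$ otherwise. Since $l\le N_{i+1}-N_i$, it has $\mathcal E_{N_i}\le e^{C(l+1)}$. The definition of $\widehat W$ gives

$$
|c_lO(\theta_l)A_l(\theta_0)x|\le e^{C(l+1)-s_i}.
$$

Take $s=as_i$ with $a$ small. After division by constants, Theorem A.4 applies to $x$ and the rows $c_kO(\theta_k)$, with $q\le(M+1)b$. As $n\le M$, it gives $|c_0O_0Dx|\le C\exp(-s^\gamma)$. Taking the supremum over $c$ and $\omega$,

$$
\sigma_{i+1}(O_0Dx)\le C\exp(-s^\gamma). \tag{A.7}
$$

**Step 3: equal ranks.** Let $z\in\mathbb C^M$ have a component $z^\perp\ne0$ orthogonal to $\widehat W$. The space $\widehat W\oplus\mathbb Cz^\perp$ has dimension greater than $r_{i+1}$, so it contains a unit vector on which $\sigma_{i+1}>e^{-s_{i+1}}$. Hence $e^{-s_{i+1}}<e^{-s_i}+\sigma_{i+1}(z^\perp)/|z^\perp|$, and

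$$
\operatorname{dist}(z,\widehat W)\le2e^{s_{i+1}}\bigl(\sigma_{i+1}(z)+e^{-s_i}|z|\bigr).
$$

Apply this to $z=O_0Dx$ using (A.7), and to $z=O_0x_0$, for which $\sigma_{i+1}(z)\le C\eta$. Note that $s_{i+1}=s_i^{\gamma/2}=o(s^\gamma)$. With $\epsilon=\exp(-s^\gamma/2)$ we obtain

$$
\operatorname{dist}(Dx,W)\le\epsilon|x|\quad(x\in W),\qquad\operatorname{dist}(x_0,W)\le\epsilon . \tag{A.8}
$$

**Step 4: the exponents carried by $W$.** Use a fixed inner product in which $D$ is Hermitian; this changes only constants. Let $\pi$ be the orthogonal projector onto $W$, and put

$$
D'=\pi D\pi+(I-\pi)D(I-\pi).
$$

Then $W$ is invariant under $D'$, and $|D-D'|\le C\epsilon$ by (A.8). So each of the eigenvalues $\nu_1\ge\dots\ge\nu_{r_i}$ of $D'|_W$ is within $C\epsilon$ of a Lyapunov exponent.

The spectral projector $\Pi_\lambda$ of $D$ is a polynomial in $D$, so (A.8) also gives $\operatorname{dist}(\Pi_\lambda x_0,W)\le C\epsilon$. If $\Pi_\lambda x_0\ne0$, the vector $z=\pi\Pi_\lambda x_0$ satisfies $|(D'-\lambda)z|\le C\epsilon|z|$. Therefore some $\nu_j$ is within $C\epsilon$ of $\lambda$.

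Finally, $|e^{tD}-e^{tD'}|\le e^{Ct}\epsilon$ and $t=o(\log(1/\epsilon))$. Hence $\mathrm{sv}_j(e^{tD}|_W)$ is within a constant factor of $e^{t\nu_j}$.

**Step 5: the fitted map.** The pair $(B_t(\theta_0+\cdot),\alpha)$ competes in (3.1), so the minimum is at most $e^{Ct}$. The rows of $\widehat B(k\hat\omega)-B_t(\theta_k)$ thus have $\mathcal E_{N_i}\le e^{Ct}$. They are admissible at level $i$, because in the blind form they involve only $2b\le(M+2-i)b$ frequencies. For $v\in\widehat W$, therefore,

$$
\widehat B(0)v=O(\theta_t)\,\bigl(A_t(\theta_0)e^{-tD}\bigr)\,e^{tD}O_0^\dagger v+O(e^{Ct-s_i}|v|).
$$

The main term has all singular values at least $e^{-Ct}$, and $t=o(s_i)$, so the error term is negligible. By (H3), (2.2), and Steps 1 and 4, $|\hat\lambda_j-\nu_j|\le\delta(t)+C/t$. Both claims follow. ∎

*Remark.* In the blind form, $b$ may be replaced by any upper bound, by adding dummy variables. If that bound is at least $2b$, then $h$ may be chosen arbitrarily. To see this, write each Fourier index as $j=j'+Jj''$ with $j'\in[0,J)^b$. An analytic function $F$ then takes the form $F(\theta)=\widetilde F(\theta,J\theta)$, and for large $J$ the function $\widetilde F$ on $\mathbb T^{2b}$ is holomorphic beyond the chosen strip. The proofs of Theorems A.4 and A.5 use only such representations of $A$, $O$, and $O^\dagger$ along the orbit. The blind form therefore needs only the window and a bound on the number of frequencies.

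### A.4. Identification with simple exponents

An analytic function that is bounded along a long enough orbit is bounded on the torus.

**Lemma A.6 (sampling).** *For every $C_0$ there is $C_1$ with the following property. If $\ell\ge1$, $f\in\mathcal A_b$, $\|f\|\le e^{C_0\ell}$, and $|f(\theta_k)|\le1$ for $0\le k\le C_1\ell^\tau$, then $\|f\|_\infty\le C_1\ell^{b/2}$.*

*Proof.* A Fourier truncation $P$ of degree $O(\ell)$ is within $1$ of $f$. By (H2), its frequencies $j\cdot\alpha$ are separated modulo one by some $\rho\ge a\ell^{-\tau}$. For such frequencies the inequality of Montgomery and Vaughan [13] gives

$$
\sum_{k<L}|P(\theta_k)|^2\ge(L-\rho^{-1})\sum_j|\hat P_j|^2 .
$$

Take $L=\lceil2/\rho\rceil$, and apply the Cauchy–Schwarz inequality to the $O(\ell^b)$ coefficients. ∎

With simple exponents, the record admits no analytic relation of appreciable size.

**Theorem A.7 (identification).** *Assume (H1)–(H3) and $\lambda_1>\dots>\lambda_n$. Let $\theta_0$ be typical, and let $x_0$ excite every exponent. For large $N$, every row $c\in\mathcal A_b$ with $c(\theta_k)x_k=0$ for $0\le k<N$ satisfies*

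$$
\|c\|_\infty\le\exp\bigl(-aN^{1/\tau^n}\bigr)\|c\| .
$$

*Consequently, every $B\in\mathcal A_b$ with $B(\theta_k)Y_k=Y_{k+1}$ for $0\le k<N$ satisfies*

$$
\|BO-O(\cdot+\alpha)A\|_\infty\le C(1+\|B\|)\exp\bigl(-aN^{1/\tau^n}\bigr).
$$

*The interpolant of least norm has $\|B\|\le C$.*

*Idea of the proof.* A relation that annihilates the $j$ fastest directions grows, when pulled back, at most at the rate $\lambda_{j+1}$. Lemma A.6 extends this bound to phases in the past, where it separates one more direction.

*Proof.* Let $\mathcal N_N$ be the space of rows in the statement. Define $\phi c=c(\cdot+\alpha)A$, so that $\phi^k$ maps $\mathcal N_N$ into $\mathcal N_{N-k}$ with norm at most $e^{Ck}$. Let $F_j$ be the sum of the first $j$ eigenspaces of $D$. We prove by induction, for $0\le j<n$, that

$$
|c(\theta_0)v|\le\exp\bigl(-a_jN^{1/\tau^j}\bigr)\|c\|\,|v|\qquad(c\in\mathcal N_N,\ v\in F_j). \tag{A.9}
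$$

The case $j=0$ is trivial.

Let $1\le j\le n$, assume (A.9) for $j-1$, and let $c\in\mathcal N_N$ with $\|c\|\le1$. Put

$$
W_k=A_k(\theta_0)(F_{j-1}+\mathbb Cx_0),\qquad K=\lfloor a'N^{1/\tau^{j-1}}\rfloor,\qquad\ell=\lfloor a''K^{1/\tau}\rfloor,
$$

with $a'$ and $a''$ small. For $k\le2K\le N/2$, the row $\phi^kc(\theta_0)$ annihilates $x_0$, and the induction hypothesis with $\lfloor N/2\rfloor$ in place of $N$ bounds it on $F_{j-1}$. For small $a'$ this gives

$$
|c(\theta_k)v|\le e^{-K}|v|\qquad(v\in W_k,\ 0\le k\le2K). \tag{A.10}
$$

Suppose first that $j<n$, and put $g=\lambda_j-\lambda_{j+1}$. Let $w_k$ be a solution of $\wedge^jA$ that represents $W_k$. Since $x_0$ excites $\lambda_j$, (2.2) gives $\log|w_k|=k\Lambda_j+o(k)$. Thus

$$
|w_{k+\ell}|\ge e^{(\Lambda_j-g/4)\ell}|w_k|
$$

for $k<\ell$, and by Lemma A.2 for all $k\le K$. For a unit vector $z$, (A.1) now gives

$$
\operatorname{dist}\bigl(A_\ell(\theta_k)z,W_{k+\ell}\bigr)\le|\wedge^{j+1}A_\ell(\theta_k)|\frac{|w_k|}{|w_{k+\ell}|}\le e^{(\lambda_{j+1}+g/4)\ell+o(\ell)} .
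$$

With (A.10) and small $a''$, it follows that $|\phi^\ell c(\theta_k)|\le e^{(\lambda_{j+1}+g/3)\ell}$ for $0\le k\le K$. Lemma A.6 extends this bound to the torus at the cost of a factor $e^{o(\ell)}$. For $v\in F_j$, by (2.2),

$$
|c(\theta_0)v|=|\phi^\ell c(\theta_{-\ell})A_{-\ell}(\theta_0)v|\le e^{-2g\ell/3+o(\ell)}|v| .
$$

This is (A.9) for $j$.

When $j=n$ we have $W_k=\mathbb C^n$. Then (A.10) and Lemma A.6, applied to $e^\ell c$, give $\|c\|_\infty\le C\ell^{b/2}e^{-\ell}$, which is the first claim. The rows of $BO-O(\cdot+\alpha)A$ lie in $\mathcal N_N$, which gives the second. The third holds because $O(\cdot+\alpha)AO^\dagger$ is an interpolant. ∎

### A.5. Lower bounds

We now assume that the orbit is separated:

$$
\operatorname{dist}(k\alpha,\mathbb Z^b)\ge ak^{-1/\tau_*}\qquad(k\ge1). \tag{A.11}
$$

Badly approximable vectors satisfy this with $\tau_*=b$, and almost every vector satisfies it for every $0<\tau_*<b$ [7]. The last theorem constructs systems that the record cannot tell apart.

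**Theorem A.8 (limits of any method).** *Assume (A.11). Let $A=\operatorname{diag}(\mu_1,\dots,\mu_n)$ with $\mu_1>\dots>\mu_n>0$, and let $x_0=(1,\dots,1)$. Fix $\theta_0$, an index $j\le n$, an integer $s\ge1$, and $\varepsilon>0$. For large $N$ there are trigonometric polynomials $A'$ and $A''$ that generate the same states $x_0,\dots,x_N$ as $A$ and satisfy*

$$
\|A'-A\|\le\varepsilon,\qquad\lambda_j(A')-\lambda_j(A)\ge\exp\bigl(-CN^{1/\tau_*^j}\bigr),
$$

$$
\|A''-A\|_{C^s}\le\varepsilon,\qquad\lambda_j(A'')-\lambda_j(A)\ge\bigl(\log^{(j-1)}N\bigr)^{-C}.
$$

*Any estimator based on the record errs by at least half of the stated difference on one system of each pair.*

*Idea of the proof.* Perturb the $j$-th diagonal entry by a function that vanishes on a short initial piece of the orbit. Its later effect is exponentially small relative to the next faster component, which can cancel it over a much longer piece. Repeat up to the fastest component.

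*Proof.* **Interpolation.** By (A.11), the points $\theta_0,\dots,\theta_L$ are separated by $\rho\ge aL^{-1/\tau_*}$. The trigonometric polynomial

$$
\psi(\theta)=\prod_{i=1}^b\Bigl(\frac{\sin\pi J\theta_i}{J\sin\pi\theta_i}\Bigr)^{2b}
$$

satisfies $\psi(0)=1$ and $0\le\psi\le\min\{1,(2J|\theta|_\infty)^{-2b}\}$, where $|\theta|_\infty$ is the distance to $\mathbb Z^b$. Summing over shells gives $\sum_{l\ne k}\psi(\theta_k-\theta_l)\le C(J\rho)^{-2b}$, which is at most $\tfrac12$ for a suitable $J=O(L^{1/\tau_*})$. In the same way, $\sum_l\psi(\theta-\theta_l)\le C$ for every $\theta$.

By diagonal dominance, any real values $z_0,\dots,z_L$ are therefore taken at these points by a real trigonometric polynomial $P$ of degree $O(L^{1/\tau_*})$ with $\|P\|_\infty\le C\max|z_k|$. If $\max|z_k|\le1$, both $P$ and $P^2$ have norm at most $\varpi(L)$, where

$$
\varpi(L)=\exp(CL^{1/\tau_*})\ \text{ in }\mathcal A_b,\qquad\varpi(L)=CL^{s/\tau_*}\ \text{ in }C^s .
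$$

These bounds follow from Parseval's identity and Bernstein's inequality, respectively. We treat the two norms together.

**Construction.** Choose $\chi<1$ with $\mu_{i+1}\le\chi\mu_i$ for all $i$, and define

$$
L_1=N,\qquad L_{i+1}=\Bigl\lceil\frac{\log\varpi(L_i)}{\log(1/\chi)}\Bigr\rceil .
$$

Let $P$ vanish at $\theta_k$ for $k<L_j$ and equal $1$ at $\theta_{L_j}$, and put $c_j=P^2/\varpi(L_j)$. For $i=j-1,\dots,1$, let $c_i$ interpolate the values

$$
z_k=-\sum_{l=i+1}^jc_l(\theta_k)(\mu_l/\mu_i)^k,\qquad0\le k\le L_i .
$$

By downward induction, $z_k=0$ for $k<L_{i+1}$. Hence $|z_k|\le C\chi^{L_{i+1}}\le C/\varpi(L_i)$, and $c_i$ has norm at most $C$. The row $c=(c_1,\dots,c_j,0,\dots,0)$ thus has bounded norm and satisfies $c(\theta_k)x_k=0$ for $k<N$.

**The exponents.** Add $\varepsilon'c$ to the $j$-th row of $A$, with $\varepsilon'>0$ small and independent of $N$. The states $x_0,\dots,x_N$ do not change. The new matrix is triangular, so its exponents are the means of the logarithms of its diagonal entries, and their order is preserved. Since $P$ has $O(L_j^{b/\tau_*})$ coefficients and takes the value $1$, the $j$-th exponent increases by

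$$
\int_{\mathbb T^b}\log\Bigl(1+\frac{\varepsilon'c_j}{\mu_j}\Bigr)\ge\frac a{\varpi(L_j)}\int_{\mathbb T^b}P^2\ge\frac a{\varpi(L_j)\,L_j^{b/\tau_*}} .
$$

The recursion gives $L_j\le CN^{1/\tau_*^{j-1}}$ in the analytic case and $L_j\le C\log^{(j-1)}N$ in the $C^s$ case. Substituting proves both bounds. ∎
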